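# When is a convex function on a Riemannian manifold a Euclidean convex function in disguise?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rosenbrock's function is convex for a suitable complete metric, but this metric is flat, so the function is simply convex in other coordinates. We determine when this is the general situation. Consider smooth convex functions near an isolated minimizer on a connected Riemannian manifold of dimension $n\ge2$. Each of them is Euclidean convex in some smooth chart if and only if the manifold has constant nonnegative curvature. Each of them has convex sublevel sets in some $C^1$ chart if and only if $n=2$ or the curvature is constant. The obstructions come from a single convex function which records the curvature at its minimizer. We also give an explicit coercive polynomial in four variables which is convex for a complete metric, but is not quasiconvex in any smooth chart at its minimizer.

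**Keywords:** Riemannian manifold, convexity, hidden convexity, change of variables, curvature

**AMS Subject Classification:** 52A41, 53B20, 53C20, 90C26

## 1 Introduction

Let $(M,g)$ be a connected Riemannian manifold of dimension $n\ge 2$. Smooth means $C^\infty$. A smooth function $\phi$ is convex if $\operatorname{Hess}\phi\ge0$, that is, if it is convex along geodesics. Munier [11] proved that if $M$ is complete and $\phi$ is convex and has a minimizer, then every solution of
$$\dot x(t)+\operatorname{grad}\phi(x(t))=0$$
converges to a minimizer. No curvature assumption is needed.

His example, taken from Udrişte [13], is Rosenbrock's function $100(x_2-x_1^2)^2+(1-x_1)^2$ with the metric $dx_1^2+(dx_2-2x_1dx_1)^2$. In the coordinates $(1-x_1,\,x_2-x_1^2)$ the metric is Euclidean and the function is quadratic. So in this example convergence also follows from Bruck's theorem [3]. We ask whether curved metrics produce any convex functions that a change of variables does not. We work under the assumption

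$$(\mathbf H)\qquad \phi \text{ is smooth and convex near } p,\quad p\text{ is an isolated minimizer},\quad \phi(p)=0 .$$

**Definition 1** *A $C^k$ chart at $p$ is a $C^k$ diffeomorphism $\Psi$ from a neighborhood of $0\in\mathbb R^n$ onto a neighborhood of $p$, with $\Psi(0)=p$. The function $\phi$ is* convex *(resp.* quasiconvex*) in this chart if $\phi\circ\Psi$ is convex (resp. has convex sublevel sets) on some Euclidean ball centered at $0$.*

Theorem 4 gives the answer.

- All functions satisfying $(\mathbf H)$ are convex in smooth charts exactly when the curvature is constant and nonnegative. Thus this already fails on the hyperbolic plane.
- All of them are quasiconvex in $C^1$ charts exactly when $n=2$ or the curvature is constant. Thus this fails on positive definite matrices of size at least two, with the affine-invariant metric.

The second obstruction concerns charts that need not have any second derivative. Section 4 gives a polynomial counterexample for smooth charts.

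Making a function convex by a metric or by coordinates is studied in [12, 13, 5, 14], and algorithms for functions that are convex after a change of variables in [7]. The closest work is by Boumal, Criscitiello and Rebjock [1]. They show that a smooth function on $\mathbb R^n$ satisfying a global Polyak–Łojasiewicz inequality is convex for a complete metric. This metric can be taken Euclidean exactly when the set of minimizers is diffeomorphic to a Euclidean space. Their obstruction is global and topological: it is absent for a unique minimizer, and it disappears when a dummy variable is added. Ours is local and survives the addition of variables. To our knowledge no such obstruction was known.

Normal forms up to homeomorphism go back to [8]. In constant curvature, geodesic maps turn convex sets into Euclidean convex sets, a fact used for optimization in [10]. The curvature component behind our $C^1$ obstruction is the one in Cartan's axiom of planes, and its effect on convex sets is studied in [9]. Building smooth convex counterexamples from data at smaller and smaller scales is a familiar idea; see [2].

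Unless stated otherwise, $y$ denotes normal coordinates at $p$, and $|\cdot|$, $\langle\cdot,\cdot\rangle$ are Euclidean. For a torsion-free connection with Christoffel symbols $\Gamma_y(u,v)$ we use
$$\operatorname{Hess}\phi(v,v)=D^2\phi(v,v)-d\phi(\Gamma(v,v)),$$
$$R(u,w)v=\partial_u\Gamma(w,v)-\partial_w\Gamma(u,v)+\Gamma(u,\Gamma(w,v))-\Gamma(w,\Gamma(u,v)).\tag{1}$$
In normal coordinates $\Gamma_0=0$ and $\Gamma_y(y,y)=0$. Under $(\mathbf H)$, convexity along rays gives
$$d\phi_y(y)\ge\phi(y)\ge0 .\tag{2}$$
See [6] for the standard Riemannian facts used below.

## 2 Existence of charts and first results

**Theorem 1** *Assume $(\mathbf H)$.*

*(i) If the curvature is constant and nonnegative near $p$, then $\phi$ is convex in a smooth chart at $p$.*

*(ii) If $n=2$, or if the curvature is constant near $p$, then $\phi^2$ is convex in a smooth chart at $p$.*

**Proof:** (i) The flat case is clear. On a sphere of curvature $\kappa>0$, take as coordinate $x$ the orthogonal projection onto the tangent plane at $p$. Rays are reparametrized geodesics from $p$, so $d\phi_x(x)\ge0$. A geodesic $\gamma$ satisfies $\ddot x=-\kappa|\dot\gamma|^2x$. Hence
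$$D^2\phi(\dot x,\dot x)=(\phi\circ\gamma)''+\kappa|\dot\gamma|^2d\phi_x(x)\ge0 .$$

(ii) In both cases the 2-planes through $0$ are totally geodesic near $0$, so $\Gamma_y(v,v)\in\operatorname{span}(y,v)$. Let $v^\perp$ be the component of $v$ orthogonal to $y$. Since $\Gamma_y(y,y)=0$, we have $|\Gamma_y(v,v)|=O(|y||v^\perp||v|)$. Decomposing along $y$ and $v^\perp$ gives
$$\Gamma_y(v,v)=\alpha y+\beta v,\qquad |\alpha|\le C|v|^2,\quad|\beta|\le C|y||v| .$$

Use the chart $y=(1+\lambda|\xi|^2)\xi$, with $2\lambda>C+1$. Along a straight line with $\dot\xi=w$, put $v=\dot y$. Then
$$\ddot y=2\lambda|w|^2\xi+4\lambda\langle\xi,w\rangle w=(2\lambda+o(1))|v|^2\,y+O(|y||v|)\,v\qquad(\xi\to0),$$
where both coefficients are scalars. Near $0$ we therefore have $\ddot y+\Gamma_y(v,v)=\alpha'y+\beta'v$, with $\alpha'\ge|v|^2$ and $|\beta'|\le|v|$. By (2), the function $h(t)=\phi(y(t))$ satisfies $h''\ge|v|^2h-|v||h'|$. Thus
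$$\tfrac12(h^2)''\ge h'^2-|v|h|h'|+|v|^2h^2\ge0 .\qquad\square$$

The next two statements pass from local to global.

**Lemma 1** *Suppose that $M$ carries a smooth proper function $\psi\ge0$, vanishing only at $p$, with positive definite Hessian. Then any $\phi$ satisfying $(\mathbf H)$ coincides near $p$ with a smooth proper convex function on $M$ whose only minimizer is $p$.*

**Proof:** Take $c>0$ small. Let $\chi$ be a cutoff equal to $1$ on $\{\psi\le2c\}$ and supported in $\{\psi<3c\}$. Let $\theta$ be smooth and convex, zero on $(-\infty,c]$, with $\theta'>0$ on $(c,\infty)$. The Hessian of $\theta(\psi)$ is positive definite on the compact set $\{2c\le\psi\le3c\}$. So $\chi\phi+\Lambda\theta(\psi)$ works for large $\Lambda$. □

**Theorem 2** *Let $M$ be complete, and let $\phi$ be smooth and convex on $M$ with unique minimizer $p$. If $\phi$ is convex in a smooth chart at $p$, then there is a diffeomorphism $\Psi:\mathbb R^n\to M$ such that $\phi\circ\Psi$ is convex on $\mathbb R^n$.*

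**Proof:** Assume $\phi(p)=0$. The function $\phi$ grows at least linearly along minimizing geodesics from $p$, so it is proper. It has no other critical point. Lemma 1, applied in $\mathbb R^n$, gives a proper convex function $\phi_0$ that equals $\phi$, read in the chart, near $0$.

On $M\setminus\{p\}$ and $\mathbb R^n\setminus\{0\}$, choose vector fields $V$ and $V_0$ with $d\phi(V)=d\phi_0(V_0)=1$, which correspond under the chart near the minimizers. For small $c>0$, their flows identify both punctured spaces with $\{\phi=c\}\times(0,\infty)$, and both functions with the second coordinate. The resulting diffeomorphism agrees with the chart near $0$. □

**Remark 1** By (2), small level sets are radial graphs over a sphere. The same flow therefore always gives a homeomorphism $\Psi:\mathbb R^n\to M$, a diffeomorphism away from $0$, with $\phi(\Psi(\xi))=\phi(p)+|\xi|$; compare [8]. The question thus lies entirely in the regularity at the minimizer.

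## 3 Curved case

**Theorem 3** *For every $p\in M$ there is a function $\phi$ satisfying $(\mathbf H)$ with the following properties.*

*(i) Suppose that $\phi$ is convex near $p$ for another smooth metric, or for a smooth torsion-free connection, with curvature tensor $R'$. Then there is a positive semidefinite symmetric bilinear form $q$ such that, at $p$,*
$$R(u,w)v-R'(u,w)v=q(w,v)u-q(u,v)w.\tag{3}$$
*In particular $\operatorname{Ric}'\le\operatorname{Ric}$ at $p$.*

*(ii) If $\phi$ is convex in a smooth chart at $p$, then all sectional curvatures at $p$ equal one number $\kappa\ge0$. If moreover $n=2$, then $p$ is a critical point of the Gaussian curvature.*

*(iii) If $\phi$ is quasiconvex in a $C^1$ chart at $p$, then all sectional curvatures at $p$ are equal.*

We glue $\phi$ from convex functions that are almost affine at one point. Fix a closed ball $B=\{|y|\le r_0\}$ on which $|\Gamma_y(v,v)|\le|v|^2/(4r_0)$. For $y_0\in B$, $|\nu|\le2$ and $\delta>0$, put
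$$f_{y_0,\nu,\delta}(y)=\langle\nu,y-y_0\rangle+\tfrac12\langle\nu,\Gamma_{y_0}(y-y_0,y-y_0)\rangle+A\big((|y-y_0|^2+\delta^2)^{3/2}-\delta^3\big).$$

**Lemma 2** *There is $A>0$ such that all these functions are convex on $B$. At $y_0$ we have $f=0$, $df=\nu$ and $\operatorname{Hess}f(v,v)=3A\delta|v|^2$.*

**Proof:** The values at $y_0$ are immediate. The Riemannian Hessian of the sum of the first two terms vanishes at $y_0$. So it is at least $-C|y-y_0||v|^2$, with $C$ independent of $y_0$ and $\nu$. For $s=(|y-y_0|^2+\delta^2)^{1/2}$ we have $D^2(s^3)(v,v)\ge3s|v|^2$ and $|d(s^3)|\le6r_0s$. Hence $\operatorname{Hess}(s^3)(v,v)\ge\frac32|y-y_0||v|^2$, and any $A\ge C$ works. □

We fix such an $A$.

**Lemma 3** *For $j\ge1$, let $f_j$ be smooth and convex on $B$, let $S_j\subset B$ be compact, and let $\tau_j>0$ and $c_j\in\mathbb R$. Assume*
$$\min_{S_j}f_j>c_j>\sup\Big\{f_j(y):y\in\{0\}\cup\bigcup_{i>j}S_i\Big\}.\tag{4}$$
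*Then there are a smooth convex $\phi\ge0$ on $B$ and numbers $\varepsilon_j>0$ such that:*

- *$\phi(0)=0$, and $\phi(y)>0$ whenever $f_j(y)>c_j$ for some $j$;*
- *on $S_j$, the function $\phi/\varepsilon_j-(f_j-c_j)$ and its derivatives of order at most two are bounded by $\tau_j$.*

**Proof:** Take $\eta_j>0$ smaller than both gaps in (4). Let $\theta_j$ be smooth, convex and nondecreasing, with $\theta_j(t)=0$ for $t\le-\eta_j$ and $\theta_j(t)=t$ for $t\ge\eta_j$. Put
$$\phi=\sum_j\varepsilon_j\,\theta_j(f_j-c_j).$$
Choose $\varepsilon_i$ recursively, so that the $C^{i+2}(B)$ norm of the $i$-th term is at most $2^{-i}$, and at most $2^{-i}\varepsilon_j\tau_j$ for every $j<i$. The sum is smooth and convex. Near $S_j$ the earlier terms vanish and the $j$-th term is $\varepsilon_j(f_j-c_j)$. The later terms contribute at most $\varepsilon_j\tau_j$. Positivity follows from $\theta_j(t)\ge\max(t,0)$. □

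**Proof of Theorem 3:** The data $(f_j,S_j,c_j,\tau_j)$ come in finite blocks of two kinds.

*Step 1: blocks of the first kind.* Fix a countable set $\mathcal P$ of pairs $(u,u')$ of unit vectors. It consists of a dense set of orthonormal pairs and a dense set of pairs of the form $(u,u)$. For $(u,u')\in\mathcal P$ and small $r>0$, the block has one member:
$$f=f_{ru,\;u'+r^{3/2}u,\;r^3},\qquad S=\{ru\},\qquad c=f(0)/2,\qquad\tau=r^3 .$$
Since $f(0)\le-r^{5/2}+O(r^3)$, we have $f(0)<c<0=f(ru)$.

*Step 2: blocks of the second kind.* These are used only if the sectional curvatures at $p$ are not all equal, so that $n\ge3$. In that case there are orthonormal vectors $e_1,e_2,e_n$ with
$$\omega:=\langle R(e_2,e_1)e_1,e_n\rangle\ne0 .$$
Indeed, otherwise each operator $R(\cdot,u)u$ would be a scalar $k(u)$ on $u^\perp$. Then $k(u)=k(w)$ for orthonormal $u,w$, and $k$ would be constant.

Complete these vectors to an orthonormal basis, and write $y=(x,z)\in\mathbb R^{n-1}\times\mathbb R$. For $X,U,V\in\mathbb R^{n-1}$ put $\gamma_X(U,V)=\langle e_n,(\partial_X\Gamma)_0(U,V)\rangle$. This is linear in $X$, and by (1)
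$$\omega=\gamma_{e_2}(e_1,e_1)-\gamma_{e_1}(e_1,e_2).\tag{5}$$

Fix an integer $N>12A/|\omega|$. Consider the six pairs
$$(Y,U)=(\pm e_2,\,2e_1),\quad(\pm e_1,\,e_1+e_2),\quad(\pm e_1,\,e_1-e_2).\tag{6}$$
List as $(X_l,h_l,\sigma_l)$, $1\le l\le L$, all the triples
$$(Y+kU/N,\;U/N,\;\sigma),\qquad k\in\mathbb Z,\quad|k|<N,\quad\sigma=\pm1,$$
with $(Y,U)$ in (6). The points $X_l$ and $X_l\pm h_l$ have norm at most $3$. Set
$$W=1+\max_{l,\ |V|\le7}\Big(\tfrac12|\gamma_{X_l}(V,V)|+A|V|^3\Big),\qquad T_l=4W(L+1-l).$$

For small $a>0$, the block consists of the following $L$ members, in the order of $l$:
$$f_l=f_{(aX_l,\,\sigma_la^3T_l),\;\sigma_le_n,\;a^2},\qquad c_l=-2Wa^3,\qquad\tau_l=a^4,$$
$$S_l=\{(aX,a^3Z):|X|\le4,\ |\sigma_lZ-T_l|\le W\}.$$
As $a\to0$, the function $a^{-3}f_l(aX,a^3Z)$ converges locally uniformly to
$$F_l(X,Z)=\sigma_lZ-T_l+\tfrac{\sigma_l}2\gamma_{X_l}(X-X_l,X-X_l)+A|X-X_l|^3 .$$
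On the rescaled set $S_l$ we have $F_l\ge-2W+1$. At the origin, and on the rescaled sets $S_{l'}$ with $l'>l$, we have $F_l\le-2W-1$. So (4) holds within the block when $a$ is small.

*Step 3: the function.* Arrange the blocks in a sequence. Every pair in $\mathcal P$ occurs infinitely often, and so does the second kind if it is used. Choose the scales $r$ and $a$ successively, tending to $0$. Take each so small that the sets $S$ of its block, and of all later blocks, lie in a closed ball about $0$ on which $f<c$ for all members of earlier blocks. Then (4) holds, and Lemma 3 gives $\phi$.

If $y\neq0$, take $(u,u)\in\mathcal P$ with $\langle u,y\rangle>0$. Along the corresponding blocks, $f(y)\to\langle u,y\rangle+A|y|^3>0$, while $c<0$. So $\phi(y)>0$, and $(\mathbf H)$ holds.

*Step 4: proof of (i).* Let $\Gamma'$ be the other connection and put $E=\Gamma-\Gamma'$. Then
$$0\le\operatorname{Hess}'\phi(v,v)=\operatorname{Hess}\phi(v,v)+d\phi(E(v,v)).$$
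Evaluate this at the point $ru$ of a block of the first kind. By Lemmas 2 and 3, for every $(u,u')\in\mathcal P$ and every $v$,
$$\langle u'+r^{3/2}u,\;E_{ru}(v,v)\rangle\ge-O(r^3)\tag{7}$$
along a sequence $r\to0$.

At order zero, $\langle u',E_0(v,v)\rangle\ge0$ for a dense set of $u'$. Hence $E_0=0$.

At order one, $\langle u',(\partial_uE)_0(v,v)\rangle\ge0$. By density this holds for all $u'\perp u$ and for $u'=u$. So every $u$ is an eigenvector of the linear map $u\mapsto(\partial_uE)_0(v,v)$, with a nonnegative eigenvalue. Therefore
$$(\partial_uE)_0(v,v)=q(v,v)\,u,\qquad q\ge0.$$
Since $\Gamma_0=\Gamma'_0=0$, formula (1) gives (3). Taking the trace in $u$ gives $\operatorname{Ric}-\operatorname{Ric}'=(n-1)q$.

*Step 5: proof of (ii).* Apply (i) to the flat connection of the chart, for which $R'=0$. From $\langle R(v,w)v,v\rangle=0$ we get $q(w,v)=0$ whenever $w\perp v$. So $q=\kappa g$ with $\kappa\ge0$, and (3) says that all sectional curvatures at $p$ equal $\kappa$.

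Now let $n=2$, and write $x\wedge z=x_1z_2-x_2z_1$. For orthonormal $(u,u')$, the term of order $r$ in (7) vanishes. The term of order $r^2$ gives $\langle u',(\partial_u^2E)_0(v,v)\rangle\ge0$. By density, and replacing $u'$ by $-u'$, equality holds. Hence
$$y\wedge E_y(v,v)=O(|y|^4|v|^2).$$

As $E_0=0$, a linear change brings the coordinates $\xi$ of the chart to the form $\xi=y+O(|y|^3)$. Along a geodesic of $g$ we have $\ddot\xi=-d\xi(E(\dot y,\dot y))$, so
$$\frac d{dt}(\xi\wedge\dot\xi)=O(|y|^4|\dot y|^2).$$
This means that the vector field $V$ dual to $\xi_1d\xi_2-\xi_2d\xi_1$ satisfies $\mathcal L_Vg=O(|y|^4)$. If $K$ is the Gaussian curvature, then $VK$ is the first variation of $K$ in the direction $\mathcal L_Vg$. That variation is a linear differential expression of order two in $\mathcal L_Vg$, so $VK=O(|y|^2)$. Since $V=(-y_2,y_1)+O(|y|^2)$, we conclude that $dK_p=0$.

*Step 6: proof of (iii).* Suppose that the sectional curvatures at $p$ are not all equal, and that $\phi$ is quasiconvex in a $C^1$ chart $\Psi=(\Psi^x,\Psi^z)$. After a linear change we may assume $D\Psi(0)=I$.

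The implicit function theorem gives $\zeta(\xi)=o(|\xi|)$, for $\xi$ near $0$ in $\mathbb R^{n-1}$, with $\Psi^z(\xi,\zeta(\xi))=0$. Put $G_a(X)=a^{-3}\zeta(aX)$. No bound on $G_a$ will be needed. Uniformly for bounded $(X,Z)$,
$$\Psi\big(aX,\;a^3(G_a(X)+Z)\big)=\big(a(X+o(1)),\;a^3(Z+o(1))\big)\qquad(a\to0).\tag{8}$$
The first component follows from differentiability at $0$. The second follows from the mean value theorem in the last variable and the continuity of $D\Psi$.

Let $a\to0$ through the scales of the blocks of the second kind. Fix $l$, and drop it from $h_l,\sigma_l,T_l,c_l$. Let $\varepsilon$ be the weight that Lemma 3 gives to the $l$-th member of the block, and put
$$H_a(X,Z)=a^{-3}\Big(\varepsilon^{-1}\phi\circ\Psi\big(aX,a^3(G_a(X)+Z)\big)+c\Big).$$
By Lemma 3 and (8), $H_a\to F_l$ at every point with $|X|<4$ and $|\sigma Z-T|<W$.

Write $\Delta_hG(X)=G(X+h)+G(X-h)-2G(X)$, and put $d_a=\Delta_hG_a(X_l)$. Define $Z_1$ by
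$$\sigma Z_1=T-\tfrac\sigma2\gamma_{X_l}(h,h)-A|h|^3,$$
so that $F_l(X_l\pm h,Z_1)=0$. In the chart, the midpoint of the two points with parameters $(X_l\pm h,Z_1)$ has parameters $(X_l,Z_1+d_a/2)$. Quasiconvexity gives
$$H_a(X_l,Z_1+d_a/2)\le o(1).$$

The function $Z\mapsto H_a(X_l,Z)$ is also quasiconvex. For $0<\eta<1$, its values at $\sigma(T-\eta)$ and $\sigma(T+\eta)$ tend to $-\eta$ and $\eta$. So for small $a$, the point $\sigma(T+\eta)$ cannot lie between $\sigma(T-\eta)$ and $Z_1+d_a/2$. Hence $\sigma(Z_1+d_a/2)<T+\eta$. Let $\eta\to0$ and use both signs $\sigma$. We obtain
$$\limsup_{a\to0}\big|\Delta_hG_a(X_l)-\gamma_{X_l}(h,h)\big|\le2A|h|^3.\tag{9}$$

For any function $G$, and $h=U/N$,
$$\Delta_UG(Y)=\sum_{|k|<N}(N-|k|)\,\Delta_hG(Y+kh).$$
The weights are even in $k$ and have sum $N^2$, and $\gamma_X$ is linear in $X$. So (9) gives, for each of the six pairs (6),
$$\limsup_{a\to0}\big|\Delta_UG_a(Y)-\gamma_Y(U,U)\big|\le\frac{2A|U|^3}N\le\frac{16A}N.\tag{10}$$

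Finally, every function $G$ satisfies the identity
$$\begin{aligned}&\Delta_{2e_1}G(e_2)+\Delta_{e_1-e_2}G(e_1)+\Delta_{e_1+e_2}G(-e_1)\\&\qquad=\Delta_{2e_1}G(-e_2)+\Delta_{e_1+e_2}G(e_1)+\Delta_{e_1-e_2}G(-e_1).\end{aligned}$$
Indeed, each side is the sum of the four values $G(\pm2e_1\pm e_2)$, minus $2G(e_1)+2G(-e_1)$. If each $\Delta_UG(Y)$ is replaced by $\gamma_Y(U,U)$, then by (5) the left side becomes $4\omega$ and the right side becomes $-4\omega$. Thus (10) gives $8|\omega|\le96A/N$, contrary to the choice of $N$. □

We can now state the classification.

**Theorem 4** *Let $M$ be connected, of dimension $n\ge2$. In each statement below, $(p,\phi)$ ranges over all pairs satisfying $(\mathbf H)$, and the chart may depend on the pair.*

*(A) Every $\phi$ is convex in a smooth chart at $p$ if and only if $M$ has constant nonnegative curvature.*

*(B) The following are equivalent:*

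1. *every $\phi$ is quasiconvex in a $C^1$ chart at $p$;*
2. *for every $\phi$, the function $\phi^2$ is convex in a smooth chart at $p$;*
3. *$n=2$, or $M$ has constant curvature.*

**Proof:** In (A), sufficiency is Theorem 1(i). Necessity follows from Theorem 3(ii), applied at every point, together with Schur's theorem when $n\ge3$. In (B), $3\Rightarrow2$ is Theorem 1(ii), and $2\Rightarrow1$ is clear. Theorem 3(iii) and Schur's theorem give $1\Rightarrow3$. □

**Corollary 1** *Let $M$ be a Hadamard manifold.*

*(i) If $M$ is not flat, it carries a smooth convex function with a unique minimizer that is not convex for any smooth metric of nonnegative Ricci curvature.*

*(ii) If $n\ge3$ and the curvature is not constant, $M$ carries a smooth convex function with a unique minimizer $p$ that is not quasiconvex in any $C^1$ chart at $p$.*

**Proof:** For (i), choose $p$ where the Ricci tensor has a negative direction. For (ii), choose $p$ where the sectional curvatures are not all equal. Apply Theorem 3, and extend the function by Lemma 1, with $\psi$ the squared distance to $p$. □

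Munier's theorem applies to these functions. By (i), no change of metric can reduce it to the flat case, or to the setting of nonnegative curvature used in [4] for discrete descent.

**Remark 2** In Corollary 1(ii), an increasing transformation of the values does not help, since it preserves the sublevel sets. Extra variables do not help either. Suppose that $\phi\circ\Pi$ is quasiconvex near $0$, where $\Pi$ is a $C^1$ submersion from a neighborhood of $0\in\mathbb R^{n'}$ with $\Pi(0)=p$. Restricting $\Pi$ to a complement of $\ker D\Pi(0)$ gives a chart in which $\phi$ is quasiconvex.

**Remark 3** For connections, Theorem 3(i) is optimal. By (2), for any $q\ge0$ the connection $\Gamma'_y(v,v)=\Gamma_y(v,v)-q(v,v)y$ keeps every function satisfying $(\mathbf H)$ convex, and it realizes (3).

## 4 Example: a polynomial in four variables

By the Morse lemma, any counterexample has a degenerate minimum. The function of Theorem 3 even vanishes to infinite order at $p$. For smooth charts this is not necessary.

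Let $y=(x,z)\in\mathbb R^2\times\mathbb R^2$ now denote the standard coordinates. Let $J$ be the rotation by $\pi/2$, so that $x\wedge z=\langle Jx,z\rangle$. Define
$$\phi(x,z)=|z|^6+|z|^2(x\wedge z)^3+\langle x,z\rangle^4+(|x|^2+|z|^2)^5 .\tag{11}$$
From $|z|^2|x\wedge z|^3\le|z|^3|y|^5\le\frac12(|z|^6+|y|^{10})$ we get $\phi\ge\frac12|y|^{10}$ and $d\phi_y(y)\ge6|y|^{10}$. So $\phi$ is coercive, and its only critical point is its minimizer $0$.

**Theorem 5** *The polynomial (11) is convex on $\mathbb R^4$ for a complete smooth metric which coincides near $0$ with*
$$g=(1+|z|^2)|dx|^2+\big|dz+\tfrac12|x|^2J\,dx\big|^2 .$$
*It is not quasiconvex in any smooth chart at $0$.*

**Proof:** *Step 1: convexity near $0$.* Along a geodesic of $g$, write $v=\dot x$ and $w=\dot z$. Since $g=I+O(|y|^2)$, we have $\ddot y=O(|y||\dot y|^2)$. The Euler–Lagrange equation for $z$ is $\frac d{dt}(w+\frac12|x|^2Jv)=|v|^2z$. Hence
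$$\ddot z=|v|^2z-\langle x,v\rangle Jv+O(|y|^3|\dot y|^2).$$

Put $\mathcal E=|z|^4|w|^2+|z|^6|v|^2+|y|^8|\dot y|^2$. By Young's inequality, the following are $o(\mathcal E)$ as $y\to0$:

- $|z|^i|y|^j|\dot y|^2$, when $i/6+j/8>1$;
- $|z|^i|y|^j|w|^2$, when $i/4+j/8>1$;
- $|z|^i|y|^j|v||w|$, when $i\ge2$ and $(i-2)/3+j/4>1$.

We use the first with $(i,j)=(5,3),(4,4),(3,5),(0,10)$, the second with $(3,3)$, and the third with $(4,2),(3,3)$. With $\ell=\langle x,z\rangle$, this gives
$$\begin{aligned}
(|z|^6)''&\ge6|z|^4|w|^2+6|z|^6|v|^2-6|z|^4\langle x,v\rangle(v\wedge z)+o(\mathcal E),\\
\big(|z|^2(x\wedge z)^3\big)''&=6|z|^2(x\wedge z)(v\wedge z)^2+o(\mathcal E),\\
(\ell^4)''&=12\ell^2\dot\ell^2+o(\mathcal E),\\
(|y|^{10})''&\ge10|y|^8|\dot y|^2+o(\mathcal E).
\end{aligned}$$

We have $|z|^2\langle x,v\rangle=\ell\langle v,z\rangle+(x\wedge z)(v\wedge z)$ and $\langle v,z\rangle=\dot\ell-\langle x,w\rangle$. So the two terms of indefinite sign add up to
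$$-6|z|^2(v\wedge z)\,\ell\dot\ell+o(\mathcal E)\ \ge\ -9\ell^2\dot\ell^2-|z|^6|v|^2+o(\mathcal E).$$
Thus $\phi''\ge5\mathcal E+o(\mathcal E)$. The Hessian is positive definite on a punctured neighborhood of $0$.

*Step 2: a complete metric.* Choose $c>0$ such that $\operatorname{Hess}\phi>0$ on $\{0<\phi\le2c\}$. The flow of $\operatorname{grad}\phi/|\operatorname{grad}\phi|_g^2$ identifies $\mathbb R^4\setminus\{0\}$ with $\Sigma\times(0,\infty)$, where $\Sigma$ is compact, $\phi=t$ and $g=b^2dt^2+g_t$. For any metric of this form, and $U$ tangent to $\Sigma$,
$$\operatorname{Hess}t(\partial_t,\partial_t)=-\frac{\partial_tb}b,\qquad\operatorname{Hess}t(\partial_t,U)=-\frac{Ub}b,\qquad\operatorname{Hess}t(U,U)=\frac{\partial_tg_t(U,U)}{2b^2}.$$
In particular, $\partial_tb<0$ and $\partial_tg_t>0$ for $t\le2c$.

Let $\chi(t)$ be a smooth nonincreasing cutoff, equal to $1$ for $t\le3c/2$ and to $0$ for $t\ge2c$. Put $\tilde b=\chi b+(1-\chi)\delta/t$, where $\delta>0$ is so small that $\delta/t<b$ on $\Sigma\times[3c/2,2c]$. Then $\partial_t\tilde b<0$ everywhere. Set
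$$\tilde g=\tilde b^2dt^2+e^{\lambda(t)}g_t,$$
with $\lambda$ smooth, nondecreasing, and zero for $t\le c$.

For $t\le3c/2$ only the $(U,U)$ block of the Hessian changes, and it increases. For $t\ge3c/2$ this block is $e^\lambda(\lambda'g_t+\partial_tg_t)/(2\tilde b^2)$, and the other blocks do not involve $\lambda$. As $\Sigma$ is compact, a large enough $\lambda'(t)$ makes the Hessian positive definite. The metric $\tilde g$ is complete, because $\phi$ is proper and $\tilde g\ge\delta^2dt^2/t^2$ for $t\ge2c$.

*Step 3: there is no chart.* Suppose that $\phi$ is quasiconvex in a smooth chart at $0$. Let $\Gamma'$ be the Christoffel symbols, in the coordinates $y$, of the flat connection of this chart. Quasiconvexity implies $\operatorname{Hess}'\phi(V,V)\ge0$ whenever $d\phi(V)=0$ and $d\phi\neq0$.

Let $u\in\mathbb R^2$ be a unit vector and put $u^\perp=Ju$. Consider the points $(t^3u^\perp,t^4u)$, for small $t\neq0$ of either sign. There $\ell=0$ and $x\wedge z=-t^7$, and
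$$\partial_z\phi=6t^{20}u+O(t^{25}),\qquad\partial_x\phi=O(t^{26}),$$
$$\partial_x^2\phi(v,v)=-6t^{23}\langle v,u^\perp\rangle^2+O(t^{24}),\qquad\partial_x\partial_z\phi=O(t^{22}),\qquad\partial_z^2\phi=O(t^{16}).$$
Given $v\in\mathbb R^2$, there is $V=(v,\mu u)$ with $\mu=O(t^6)$ and $d\phi(V)=0$.

For vectors $X,v,v'$ in the $x$-plane, let $C_0(v,v')$ and $C(X,v,v')$ be the $z$-components of $\Gamma'_0(v,v')$ and $(\partial_X\Gamma')_0(v,v')$. Then
$$0\le\operatorname{Hess}'\phi(V,V)=-6t^{20}\langle u,C_0(v,v)\rangle-6t^{23}\Big(\langle v,u^\perp\rangle^2+\langle u,C(u^\perp,v,v)\rangle\Big)+O(t^{24}).$$
Since $u$ is arbitrary, $C_0=0$. Since $t$ takes both signs,
$$\langle u,C(u^\perp,v,v)\rangle=-\langle v,u^\perp\rangle^2\qquad\text{for all }v\text{ and all unit }u.\tag{12}$$

Because $C_0=0$, the quadratic terms in (1) have no $z$-component at $0$ on vectors of the $x$-plane. Flatness therefore makes the trilinear map $C$ symmetric. By (12), for every unit $u$,
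$$\langle u,C(u^\perp,u^\perp,u^\perp)\rangle=-1,\qquad\langle u,C(u,u^\perp,u^\perp)\rangle=0,\qquad\langle u,C(u,u,u^\perp)\rangle=0 .$$
Differentiate the second identity as $u$ rotates, and use the other two. This gives $\langle u^\perp,C(u,u^\perp,u^\perp)\rangle=1$. But the third identity, with $u$ replaced by $u^\perp$, says that this quantity is $0$. This is a contradiction. □

**Remark 4** Two questions are not settled here. The first is whether bi-Lipschitz charts always suffice: homeomorphisms do by Remark 1, and $C^1$ charts do not by Theorem 4. The second is whether there is a polynomial like (11) in two or three variables.

## References

[1] N. Boumal, C. Criscitiello, and Q. Rebjock, *Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares*, arXiv:2604.07972 (2026).

[2] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. **195** (2022), 553–603.

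[3] R.E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal. **18** (1975), 15–26.

[4] J.X. da Cruz Neto, L.L. de Lima, and P.R. Oliveira, *Geodesic algorithms in Riemannian geometry*, Balkan J. Geom. Appl. **3** (1998), 89–100.

[5] J.X. da Cruz Neto, O.P. Ferreira, L.R. Lucambio Pérez, and S.Z. Németh, *Convex- and monotone-transformable mathematical programming problems and a proximal-like point method*, J. Global Optim. **35** (2006), 53–69.

[6] M.P. do Carmo, *Riemannian geometry*, Birkhäuser, Boston, 1992.

[7] I. Fatkhullin, N. He, and Y. Hu, *Stochastic optimization under hidden convexity*, arXiv:2401.00108.

[8] L. Grüne, E.D. Sontag, and F.R. Wirth, *Asymptotic stability equals exponential stability, and ISS equals finite energy gain – if you twist your eyes*, Systems Control Lett. **38** (1999), 127–134.

[9] A. Lytchak and A. Petrunin, *About every convex set in any generic Riemannian manifold*, J. Reine Angew. Math. **782** (2022), 235–245.

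[10] D. Martínez-Rubio, *Global Riemannian acceleration in hyperbolic and spherical spaces*, Proc. Algorithmic Learning Theory, 2022.

[11] J. Munier, *Steepest descent method on a Riemannian manifold: the convex case*, Balkan J. Geom. Appl. **12** (2007), no. 2, 98–106.

[12] T. Rapcsák and T. Csendes, *Nonlinear coordinate transformations for unconstrained optimization II. Theoretical background*, J. Global Optim. **3** (1993), 359–375.

[13] C. Udrişte, *Convex functions and optimization methods on Riemannian manifolds*, Kluwer, Dordrecht, 1994.

[14] Y. Wang and K. Ye, *The sparseness of g-convex functions*, arXiv:2409.14434 (2024).
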